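# Noninteractive Verification of Small-Space Inference in Time $T^{2/3+\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic proofs for inference in graphical models need the computation to be a polynomial of low degree. This leaves out branch-and-bound search, floating-point arithmetic, and general mixtures of maximization and summation. We show that every deterministic computation of $T$ steps, with input and memory of size $T^{o(1)}$, has a noninteractive, unconditionally sound proof that can be read and verified in time $O(T^{2/3+\varepsilon})$, for any fixed $\varepsilon>0$. The proof can be prepared in time $O(T^{4/3+\varepsilon})$. The best previous verification exponent, due to Williams and Xi, is $3/4$. Our result follows from a proof system for cutset conditioning with an arbitrary solver: $K$ runs of a circuit of size polynomial in $K$ can be verified at essentially the cost of reading their inputs and outputs and executing $\sqrt K$ runs. We also show that $2/3$ is the optimal exponent for the central step, certifying an inner product from a linear digest and spot checks, among bilinear proofs with linear tests.

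## Introduction

**Inference and Its Verification.** Exact inference in a graphical model is expensive, so one would like to delegate it and receive a short proof along with the answer. Karimi, Kaski, and Koivisto (2020) designed such a proof for cutset conditioning, building on Williams (2016) and Björklund and Kaski (2016). If the cutset has $K$ configurations and each conditioned problem costs $L$, then inference costs $KL$ and verification costs roughly $K+L$.

**Beyond Sums of Products.** That construction works because a conditioned sum of products is a low-degree polynomial in the factor entries. Much of inference has a different form. Marginal MAP mixes maxima with sums (Park and Darwiche 2004). Search algorithms choose their next step from the values seen so far (Darwiche 2001; Dechter and Mateescu 2007). Numerical implementations round after every operation. Arithmetizing such an algorithm can produce a degree exponential in its depth. We ask how cheaply its result can be verified regardless.

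**Noninteractive Proof Systems.** We work with Merlin–Arthur proofs. The prover sends one message, and the verifier then tosses coins. The honest proof is always accepted. A proof of an incorrect result is accepted with probability at most $1/3$, however it was prepared. The *cost* of the system is the length of the proof plus the running time of the verifier on a random-access machine.

Williams and Xi (2026) recently gave the first polynomial saving for general small-space computations in this model. For $T$ steps, with input and memory of size $T^{o(1)}$, their cost is $T^{3/4+o(1)}$.

**Our Contribution: The Exponent Two-Thirds.** Our main result concerns independent runs of an arbitrary Boolean circuit. Gates have fan-in two, the size of a circuit includes its inputs and outputs, and $\omega\le 3$ is the exponent of matrix multiplication over the rationals.

**Theorem 1** *Fix $\varepsilon,C>0$. Suppose we are given $K$ inputs to a circuit of size $L\le K^C$ that has $b$ input and output bits in total. The $K$ outputs have a noninteractive proof of cost*
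$$O\big((Kb+L\sqrt K)\,K^{\varepsilon}\big),$$
*which can be prepared in time $O(LK^{\omega/2+\varepsilon})$.*

For cutset conditioning, the inputs are the configurations of the cutset and the circuit is the solver for the conditioned problem. Its depth, degree, and arithmetic are unrestricted. By cutting a sequential computation into pieces, we can also dispense with the cutset.

**Theorem 2** *Fix $\varepsilon,C>0$. Suppose we are given an integer $T$, a circuit of size $S\le T^C$ that maps configurations to configurations, and an initial configuration. The configuration reached after $T$ applications of the circuit has a noninteractive proof of cost $O(T^{2/3+\varepsilon}S)$, which can be prepared in time $O(T^{(\omega+1)/3+\varepsilon}S)$.*

One step of a deterministic algorithm is computed by a circuit of size polynomial in its input and memory. Thus, if these have size $T^{o(1)}$, a run of $T$ steps has a proof of cost $O(T^{2/3+\varepsilon})$. Here $T$ is the actual running time on the instance, so pruning that helps the solver also helps the verifier. Exhaustive search is a special case. For a circuit with $n$ inputs and size $2^{o(n)}$, both counting satisfying assignments and evaluating an arbitrary quantifier prefix have proofs of cost $O(2^{(2/3+\varepsilon)n})$. The previous bound for both was $2^{(3/4+o(1))n}$ (Williams and Xi 2026).

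The central step in Theorem 1 certifies an inner product of two long vectors. The verifier holds short linear digests of the vectors and can recompute a few of their entries. We determine the exponent of this task for *linear proofs*, which are defined in the last section.

**Theorem 3** *Over any field, suppose a linear proof for the inner product of two vectors of length $N$ uses a digest of length $P$, a proof of length $M$, and $Q\le N/12$ queries. Then*
$$P\,(2+512\,MQ/N)\ \ge\ N/8 .$$
*In particular, every linear proof has $\max(P,M,Q)=\Omega(N^{2/3})$. Conversely, for every $\varepsilon>0$ there are linear proofs, over finite fields depending on $N$, with $P,M,Q=O(N^{2/3+\varepsilon})$.*

Theorem 3 limits a method. It is not a lower bound for all Merlin–Arthur proofs. Our upper bounds also have a price. With known bounds on $\omega$, our prover is slower than that of Williams and Xi, which runs in time $T^{49/48+o(1)}$, and our dependence on the input length is worse. We make no claim of error correction during proof preparation.

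**The Main Idea.** Index the runs by the elements of a field of size $d^2\approx K$. We need the trace of a $K\times K$ matrix of inner products between runs. With $\kappa(x,x')=\sum_{r<d}x^r x'^{\,d-1-r}$, we have
$$[x\ne x']=\kappa(x,x')\,\kappa(x^d,x'^{\,d}). \tag{1}$$
Suppose the digest consists of the first $2d$ power sums in the coordinate $x$. Multiplication by the first factor in (1) can then be performed on the digest alone. The second factor is equally easy in the coordinate $x^d$. We show how to pass from one coordinate to the other with tables of size about $d^2$, checking each table by executing about $d$ runs.

**Related Work.** We take three ideas from Williams and Xi (2026). The first is to express correctness by a quadratic form that is nonnegative on the integers. The second is to force the prover's message to determine an integer table. The third is to let the verifier recompute the inexpensive parts of an encoding. They implement these with tensor codes and compute the trace one tensor coordinate at a time. We replace that computation by one based on (1), and we give a different integer commitment suited to it.

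Checksums combined with spot checks are central to the interactive proofs of Reingold, Rothblum, and Rothblum (2016). Interaction permits much faster verification (Goldwasser, Kalai, and Rothblum 2015; Chen et al. 2026). Akmal et al. (2023) give noninteractive proofs for several specific problems.

Our commitment uses the expanders of Kalev and Ta-Shma (2022). Evaluating a polynomial along a curve through a small precomputed set is a technique of Björklund, Kaski, and Williams (2019) and Bhargava et al. (2022). We use the subfield version from the latter work, transposed. Our recurrence argument is in the style of the BCH bound and the bound of Feng and Rao (1993).

## Computations as Integer Tables

This section fixes the parameters and reduces Theorem 1 to evaluating one quadratic form.

**Mathematical Preliminaries.** We use standard fast algorithms for univariate polynomials (von zur Gathen and Gerhard 2013). For a possibly partial map $\varphi$ and a function $y$ into an abelian group, the *pushforward* is
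$$(\varphi_*y)(z)=\sum_{x:\varphi(x)=z}y(x).$$

Fix a large integer constant $c$ and put $m=2c(c-2)$. We may assume that $K$ is large in terms of $c$ and $C$. By repeating an input, we may also assume $K=g^m$ for an integer $g$. Write $A\lesssim B$ for $A\le BK^{O(1/c)}$, where the constant in the exponent is absolute. This notation absorbs all polylogarithmic factors. Put
$$\bar g=g\lceil\log^3K\rceil,\qquad \Delta=2\bar g^{\,c^2},\qquad \sigma=\big\lfloor \sqrt K/(32\,\bar g^{\,3c})\big\rfloor . \tag{2}$$
Then $10\sigma\le\Delta\lesssim\sqrt K\lesssim\sigma$.

**First Reduction: A Quadratic Form.** Assume that the circuit consists of NAND gates. The proof begins with the claimed outputs. Index the runs by a set $X$ of size $K$.

For $x\in X$, the *row* $y_x$ consists of the constant $1$, the input bits, the claimed output bits, and the true gate values of run $x$. We call the first three groups of columns *explicit*. After changing $L$ by a constant factor, $y_x\in\{0,1\}^L$. The verifier can compute any one row in time $\tilde O(L)$.

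Following Williams and Xi (2026), let $\psi(v)=v(v-1)$. Let $\Phi$ be the sum of the following terms:

- $\psi(v)$ for each wire $v$;
- $\psi(v_1+v_2+2v-2)$ for each gate $v=\mathrm{NAND}(v_1,v_2)$;
- $(v-v')^2$ for each output wire $v$ with claimed value $v'$.

Every term is nonnegative on integers. All terms vanish exactly when the wires form a correct Boolean computation with the claimed outputs. Using the constant column, we write $\Phi(v)=\langle v,Bv\rangle$ for an integer matrix $B$ with $O(L)$ nonzero entries, each of magnitude $O(L)$.

Consequently, the claimed outputs are correct as soon as
$$\Psi=\sum_{x\in X}\langle y'_x,By'_x\rangle=0 \tag{3}$$
for *some* integer table $y'$ that agrees with $y$ in the explicit columns. If they are correct, then $y'=y$ satisfies (3).

**Spot Checks.** The verifier will compare tables in the proof with *reference* tables defined from $y$.

**Lemma 4** *Suppose a reference table has $J$ cells, and cell $z$ can be computed within a known time $\tau_z$, where $\sum_z\tau_z\le W$. For $t\le J$ there is a test running in time $\tilde O(J+JW/t^2)$ that always accepts the reference table. It rejects, with probability at least $0.9$, any table that differs from the reference in at least $t$ cells.*

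*Proof.* Draw $\lceil 5J/t\rceil$ uniform cells and recompute those with $\tau_z\le 2W/t$. At most $t/2$ cells exceed this threshold. Each draw therefore finds a difference with probability at least $t/(2J)$, and $e^{-5/2}<0.1$. ∎

In every application, the verifier first lists the rows on which each cell depends. This takes time $\lesssim K$ per table and does not require running the circuit.

## Committing to an Integer Table

This section makes the prover commit to an integer table $y'$ that differs from $y$ in few rows. It then shows how to obtain certified sums of the rows of $y'$.

**A Lossless Family of Maps.** We use the following theorem of Kalev and Ta-Shma (2022). Let $P$ be a prime and $15\le r\le r'\le P$. For every set $W$ of polynomials over $\mathbb F_P$ of degree less than $r'$, the number of distinct tuples $(\rho,f(\rho),f'(\rho),\dots,f^{(r-1)}(\rho))$ with $f\in W$ and $\rho\in\mathbb F_P$ is at least
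$$\Big(P-\tfrac{r'(r+1)}2\,(P|W|)^{1/(r+1)}\Big)|W| . \tag{4}$$
Given $\rho$, this tuple carries the same information as $f \bmod (Z-\rho)^r$.

Choose a prime $P$ between $\log^{3c}K$ and $2\log^{3c}K$, and put
$$r=\big\lceil\log\Delta/\log(P/\log^3K)\big\rceil,\qquad r'=r+\lceil\log_P\bar g\rceil .$$
Let $U$ and $\Gamma$ be the spaces of polynomials over $\mathbb F_P$ of degree less than $r$ and less than $r'-r$, respectively. Then $|U|\le P\Delta^{c/(c-1)}\lesssim\sqrt K$ and $\bar g\le|\Gamma|\lesssim1$. We call the elements of $\Gamma$ *digits*.

For a *seed* $\rho\in\mathbb F_P$, define $M_\rho:\Gamma\to U$ by $M_\rho v=Z^rv\bmod(Z-\rho)^r$. Apply (4) to the polynomials $u+Z^rv$. Since $r'\le\log K$ and $P^{1/(r+1)}\le2$, every $W\subseteq U\times\Gamma$ with $|W|\le\Delta$ satisfies
$$\mathbb E_\rho\big|\{u+M_\rho v:(u,v)\in W\}\big|\ge(1-1/\log K)\,|W| . \tag{5}$$

To *close* a digit $v_i$ of a point $(u,v_1,\dots,v_j)\in U\times\Gamma^j$ with seed $\rho$ is to delete $v_i$ and add $M_\rho v_i$ to $u$. Closings of different digits commute. A point of a set *collides* if another point of the set has the same image.

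**Lemma 5** *Let $W\subseteq U\times\Gamma^j$ with $j\le m$ and $|W|\le\Delta$. Close any fixed set of digits with independent uniform seeds. The expected number of colliding points is at most $2m|W|/\log K$. In particular, a nonzero function with support of size at most $\Delta$ has a nonzero pushforward for some choice of seeds.*

*Proof.* For one digit, apply (5) separately for each value of the other digits. Iterating, the expected size of the image is at least $(1-m/\log K)|W|$. The number of colliding points is at most twice the loss in size. Finally, a support point that does not collide keeps its nonzero value. ∎

**The Sketch.** Identify $X$ with $\Gamma_0^m$ for a set $\Gamma_0\subseteq\Gamma$ of size $g$. Let $\Omega=U\times\Gamma^m$, and regard $y$ as a function on $\Omega$ supported on $\{0\}\times X$.

For $\alpha\in\mathbb F_P^m$ and $I\subseteq\{1,\dots,m\}$ with $|I|\le2$, consider the map that closes each digit $i\notin I$ with seed $\alpha_i$. The *sketch* of a function on $\Omega$ is the family of its pushforwards under all these maps. A sketch has polylogarithmically many tables, each with $\lesssim\sqrt K$ cells.

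A family of tables $E^{\alpha,I}$ is *consistent* if two conditions hold:

- $E^{\alpha,I}$ does not depend on the seeds $\alpha_i$ with $i\in I$;
- closing digit $i\in I$ with seed $\alpha_i$ pushes $E^{\alpha,I}$ forward to $E^{\alpha,I\setminus\{i\}}$.

Every sketch is consistent. We need a converse for sparse families.

**Lemma 6** *Let $E$ be a consistent family of $\mathbb Z^L$-valued tables, each with at most $\sigma$ nonzero cells and with entries of magnitude at most $K$. Then $E$ is the sketch of a function $f:\Omega\to\mathbb Z^L$ with support of size at most $4\sigma$ and entries of magnitude $2^{O(\log^2K)}$. Every column that vanishes throughout $E$ also vanishes in $f$.*

*Proof.* We describe one round of a reduction that applies whenever all supports have size at most $\Delta$. Let $\nu$ be the average over $\alpha$ of $|\operatorname{supp}E^{\alpha,\emptyset}|$. If $\nu=0$, then $E=0$ by Lemma 5, so suppose $\nu>0$.

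A noncolliding support point of $E^{\alpha,I}$ closes to a support point of $E^{\alpha,\emptyset}$. By Lemma 5, for each $I$ the average support size of $E^{\alpha,I}$ is therefore at most $2\nu$, and on average $o(\nu)$ of its support points collide.

Fix $\alpha$. Call $u\in U$ *clean* if, for every $I$, exactly one support point of $E^{\alpha,I}$ closes to $u$. Call $u$ *dirty* if, for some $I$, at least two do. By consistency, the closing of any support point is clean or dirty. On average there are $o(\nu)$ dirty elements. A support point that closes to a dirty element either collides or is the only such point in its table. Hence on average only $o(\nu)$ support points close to dirty elements.

Let $u$ be clean. Its preimage in the support of $E^{\alpha,\{i\}}$ specifies a digit $x_i$. Its preimage in the support of $E^{\alpha,\{i,j\}}$ closes to its preimages for $\{i\}$ and for $\{j\}$, so it carries the digits $x_i,x_j$. All these preimages have the value $v=E^{\alpha,\emptyset}(u)$. Give $u$ the *label*
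$$\Big(u-\sum_iM_{\alpha_i}x_i,\ x,\ v\Big)\in\Omega\times\mathbb Z^L .$$
Let $\mathcal L(\alpha)$ be the set of labels. The $\Omega$-component of a label closes to $u$, so distinct clean elements give distinct points of $\Omega$.

Obtain $\alpha'$ from a uniform $\alpha$ by resampling the seed $\alpha_i$. The tables with $i\in I$ do not change. Let $u$ be clean for $\alpha$, and let $u'$ be the closing under $\alpha'$ of its preimage in $E^{\alpha,\{i\}}$. If $u'$ is clean for $\alpha'$, it has the same preimages as $u$ in all tables with $i\in I$. It thus has the same $x$ and $v$. Since $u'-u=(M_{\alpha'_i}-M_{\alpha_i})x_i$, it has the same label. Otherwise the preimage closes to a dirty element. Therefore
$$\mathbb E\,|\mathcal L(\alpha)\setminus\mathcal L(\alpha')|=o(\nu).$$

Resampling the $m$ seeds in turn and using symmetry, we get $\mathbb E\,|\mathcal L(\alpha)\triangle\mathcal L(\alpha')|=o(\nu)$ for independent $\alpha,\alpha'$. Fix an $\alpha'$ for which this bound holds on average over $\alpha$. Then $|\mathcal L(\alpha')|\le2\nu$.

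Let $f_1$ be the function on $\Omega$ whose nonzero values are listed by $\mathcal L(\alpha')$, and subtract its sketch from $E$. The new table indexed by $(\alpha,\emptyset)$ is supported on the dirty elements and the closings of labels in $\mathcal L(\alpha)\triangle\mathcal L(\alpha')$. The new family is consistent, and its value of $\nu$ is at most half the old one.

Repeat this round, and let $f$ be the sum of the functions subtracted. Their supports have total size at most $4\sigma$, so every table always has support of size at most $5\sigma\le\Delta$. Since $\nu$ is a multiple of $P^{-m}$, it reaches zero after $O(\log K)$ rounds. Each round multiplies the largest entry by at most $1+2\sigma\le K$ and preserves zero columns. ∎

**The Commitment.** The prover sends the sketch of $y$. The verifier checks that the family is consistent and that its entries are integers between $0$ and $K$. It recomputes the explicit columns in full. It then applies Lemma 4 with $t=\sigma$ to every table. The cost is $\lesssim Kb+L\sqrt K$.

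If some table differs from its reference in at least $\sigma$ cells, the verifier rejects with probability at least $0.9$. Otherwise, if the deterministic checks pass, Lemma 6 applies to the difference. The family sent is then the sketch of a function $y^*=y+f$. Let $y'$ be the restriction of $y^*$ to $\{0\}\times X$. It has three properties:

- it differs from $y$ in at most $4\sigma$ rows;
- it agrees with $y$ in the explicit columns;
- its entries are integers of magnitude $2^{O(\log^2K)}$.

We assume this case from now on. The table $y'$ depends only on the instance and the proof, not on the verifier's coins.

We say that the verifier can *obtain* a quantity defined from $y'$ if two things hold. The honest proof, for which $y'=y$, supplies the quantity and is always accepted. Any proof supplying a wrong value is rejected with probability at least $0.9$. This guarantee survives a sequence of such steps, because it suffices to consider the first wrong value.

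**Obtaining Sums of Rows.** A *move* is a partial map on $\Gamma^m$ that reads two fixed digits and either rewrites them or discards the string. It acts on $\Omega$ without changing the $U$-component.

**Lemma 7** *Let $\varphi$ be a composition of a constant number of moves. Suppose it discards all strings outside $X$ and maps $X$ into a known set $Y$ with $|Y|\le\Delta/2$. Then the verifier can obtain $\varphi_*y'$ at cost $\lesssim K+L\sqrt K$.*

*Proof.* The prover sends the sketch of the pushforward of $y$ after each move. We show inductively that, unless the verifier rejects with probability at least $0.9$, these are the sketches of the pushforwards of $y^*$.

Suppose the next move acts on the pair of digits $I$. The current tables indexed by $(\alpha,I)$ determine the next tables with these indices, and hence the next tables indexed by $(\alpha,\emptyset)$. The verifier checks the latter and checks consistency. It also applies Lemma 4 with $t=\sigma$ to every new table.

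If the deterministic checks pass, the errors form a consistent family that vanishes for $I=\emptyset$. By Lemma 5, an incorrect table has more than $\Delta$ incorrect cells. It thus differs from its reference in more than $\Delta-4\sigma\ge\sigma$ cells, and the spot check rejects it.

Finally, the prover sends a function on $\{0\}\times Y$. The verifier checks that its sketch is the last one received. The difference between this function and $\varphi_*y^*$ has zero sketch and support of size at most $|Y|+4\sigma\le\Delta$. It is zero by Lemma 5. Restricting to $U$-component zero gives $\varphi_*y'$. ∎

## Extending a Sequence of Power Sums

This section represents power sums by tables in which each row influences few cells. It then shows that an error in a high power sum forces errors in many cells, provided the low power sums are correct.

**The Fields.** Fix a prime $p\le\log^3K$. Let $\beta$ be the least power of $p$ that is at least $g$, so $\beta\le\bar g$. Put
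$$h=\beta^{c-2},\qquad q=\beta^c,\qquad \ell=m/2,\qquad d=h^c=\beta^{\ell}.$$
Let $\mathbb F$ be the field with $d^2=\beta^m$ elements. It contains $\mathbb F_q$ and $\mathbb F_\beta$, and $\sqrt K\le d\lesssim\sqrt K$. These fields can be constructed by exhaustive search in time $\lesssim K$.

Inject $\Gamma_0$ into $\mathbb F_\beta$ and fix an $\mathbb F_\beta$-basis of $\mathbb F$. This makes $X$ a subset of $\mathbb F$. The cells of our tables will be the points of $\mathbb F_q^c$, of which there are $R=q^c=dq^2\lesssim\sqrt K$. For $0\le t\le2\ell$, put
$$N_t=(2\ell+1-t)\beta d .$$

**Spreading a Point over Few Cells.** The *weight* of an exponent vector $a=(a_0,\dots,a_{c-1})$ is $|a|=\sum_ia_ih^i$. Call $a$ *admissible* if $|a|\le N_0$ and $a_i<2h$ for $i<c-1$. For an integer $e\ge0$, let $[e]$ be the exponent vector of weight $e$ whose first $c-1$ entries are less than $h$. If $e+e'\le N_0$, then $[e]+[e']$ is admissible. We write $z^a=\prod_iz_i^{a_i}$, with $0^0=1$.

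Choose $\theta$ with $\mathbb F=\mathbb F_q(\theta)$. For $\xi\in\mathbb F$, let $\gamma_\xi$ be the unique $c$-tuple of polynomials over $\mathbb F_q$ of degree less than $m/c$ such that
$$\gamma_\xi(\theta)=(\xi,\xi^h,\dots,\xi^{h^{c-1}}).$$
For each $t\in\mathbb F_q$, the map $\xi\mapsto\gamma_\xi(t)$ is $\mathbb F_\beta$-linear, because $h$ is a power of $\beta$.

Let $\lambda_t\in\mathbb F$ be the Lagrange coefficients for which $F(\theta)=\sum_{t\in\mathbb F_q}\lambda_tF(t)$ whenever $\deg F<q$. For $z\in\mathbb F_q^c$, define
$$\Lambda_z(\xi)=\sum_{t:\gamma_\xi(t)=z}\lambda_t .$$
Each $\xi$ has $\Lambda_z(\xi)\neq0$ for at most $q$ cells $z$.

The entries of an admissible vector $a$ sum to $O(\beta h)$. So the univariate polynomial $\gamma_\xi^{\,a}$ has degree $O(\beta h)$, which is less than $q=\beta^2h$. It follows that
$$\sum_{z}\Lambda_z(\xi)\,z^a=\xi^{|a|}\qquad\text{for every admissible }a. \tag{6}$$

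**Coherent Tables.** A table $E:\mathbb F_q^c\to\mathbb F$ is *coherent* if, for admissible $a$, the sum $\sum_zE(z)z^a$ depends only on $|a|$. We call this value the *moment* $\hat E(|a|)$.

Similarly, a table on $\mathbb F_q^c\times\mathbb F_q^c$ is coherent if, for admissible $a$ and $a'$, the sum $\sum_{z,z'}E(z,z')z^az'^{\,a'}$ depends only on the two weights. We denote it by $\hat E(|a|,|a'|)$.

Applying a Vandermonde matrix along each coordinate tests coherence and computes all moments. This takes $O(qR)$ field operations in the first case and $O(qR^2)$ in the second.

**Lemma 8** *Let $N\le N_0$.*

*(a) Let $E$ be a coherent table on $\mathbb F_q^c$ with fewer than $d$ nonzero cells. If $\hat E(e)=0$ for all $e<d$, then $\hat E(e)=0$ for all $e\le N$.*

*(b) Let $E$ be a coherent table on $\mathbb F_q^c\times\mathbb F_q^c$ with fewer than $d^2/2$ nonzero cells. Suppose $\hat E(e,e')=0$ whenever $e+e'\le N$ and $\min(e,e')<d$. Then $\hat E(e,e')=0$ whenever $e+e'\le N$.*

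*Proof.* We begin with (b). There are $d(d+1)/2$ pairs $(k,k')$ of nonnegative integers with $k+k'<d$. Hence there are coefficients $w_{kk'}$, not all zero, such that
$$\sum_{k+k'<d}w_{kk'}\,z^{[k]}z'^{\,[k']}=0\qquad\text{on the support of }E .$$
Order pairs by their sum, breaking ties by the first entry. This order is invariant under translation. Let $(k_0,k_0')$ be the largest pair with a nonzero coefficient.

Suppose the conclusion fails, and let $(e,e')$ be the least pair with $e+e'\le N$ and $\hat E(e,e')\ne0$. Then $e,e'\ge d$. Multiply the displayed identity by $E(z,z')\,z^{[e-k_0]}z'^{\,[e'-k_0']}$ and sum over all cells. The terms with nonzero coefficients have admissible exponents, so coherence gives
$$\sum_{w_{kk'}\ne0}w_{kk'}\,\hat E(e-k_0+k,\ e'-k_0'+k')=0 .$$
One term is a nonzero multiple of $\hat E(e,e')$. All the others involve smaller pairs and vanish. This is a contradiction.

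For (a), use the same argument with a dependency among the $d$ monomials $z^{[k]}$, $k<d$. ∎

## Evaluating the Quadratic Form

We now show how the verifier obtains $\Psi\bmod p$ at cost $\lesssim K+L\sqrt K$. All arithmetic in this section takes place in $\mathbb F$.

**The Digest.** For $e<2d$, define the vector-valued power sums
$$s(e)=\sum_{x\in X}x^e\,y'_x\in\mathbb F^L .$$
For each $t\in\mathbb F_q$, the map $\varphi_t:x\mapsto\gamma_x(t)$ can be implemented by $O(m^2)$ moves. First discard strings outside $X$ and encode each digit as an element of $\mathbb F_\beta$, identified with a subset of $\Gamma$. What remains is a linear map $\mathbb F_\beta^m\to\mathbb F_\beta^{c^2}$, where $c^2\le m$. Pad it with zeros to a square matrix and factor it into row additions, swaps, and scalings, allowing scaling by zero.

The image lies in a set of size $R\le\Delta/2$. By Lemma 7, the verifier can obtain $(\varphi_t)_*y'$ for all $q\lesssim1$ values of $t$. By (6),
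$$s(e)=\sum_z z^{[e]}\sum_t\lambda_t\,\big((\varphi_t)_*y'\big)(z).$$
So it obtains all the $s(e)$ in additional time $\lesssim L\sqrt K$.

**From the Trace to Moments.** For $x\ne x'$, the right side of (1) telescopes to $(x^{d^2}-x'^{\,d^2})/(x-x')=1$. For $x=x'$ it is zero, because $p$ divides $d$. This proves (1).

Put $G(x,x')=\langle y'_x,By'_{x'}\rangle\,\kappa(x,x')$. For $0\le i,j\le\ell$, define
$$\mu_{ij}(e,e')=\sum_{x,x'\in X}G(x,x')\,x^{\beta^ie}\,x'^{\,\beta^je'} .$$
Since $\beta^\ell=d$, identity (1) gives
$$\Psi=\langle s(0),Bs(0)\rangle-\sum_{e<d}\mu_{\ell\ell}(e,\,d-1-e). \tag{7}$$
The moments for neighboring indices satisfy
$$\mu_{ij}(e,e')=\mu_{i-1,j}(\beta e,e')\quad(i\ge1),\qquad \mu_{ij}(e,e')=\mu_{i,j-1}(e,\beta e')\quad(j\ge1). \tag{8}$$
We pass from $\mu_{00}$ to $\mu_{\ell\ell}$ through the grid of pairs $(i,j)$, in three stages.

**Local Power Sums.** The spot checks use the *buckets*
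$$X_{i,z}=\{x\in X:\Lambda_z(x^{\beta^i})\ne0\}$$
and their power sums
$$s_{i,z}(r)=\sum_{x\in X_{i,z}}\Lambda_z(x^{\beta^i})\,x^r\,y'_x\qquad(r<d).$$
For each $i$ we have $\sum_z|X_{i,z}|\le qK$.

The verifier can compute the reference versions of these $d$ vectors, with $y$ in place of $y'$, in time $\tilde O(L(d+|X_{i,z}|))$. It runs the circuit on the bucket. Then, for each column, it adds the fractions $\Lambda_z(x^{\beta^i})y_x/(1-xZ)$ in a balanced tree and expands the result modulo $Z^d$.

Call a bucket *tainted* if it contains a row on which $y$ and $y'$ differ. For an untainted bucket, the reference values equal the $s_{i,z}(r)$. By (2), for each $i$ the number of tainted buckets is at most
$$4\sigma q\le d/(8q^2). \tag{9}$$

**Stage 1: The Initial Block.** For $e,e'<d$ we have
$$\mu_{00}(e,e')=\sum_{r<d}\big\langle s(e+r),\,Bs(e'+d-1-r)\big\rangle .$$
The prover sends these $d^2$ values. The verifier draws uniform $\zeta,\zeta'\in\mathbb F$ and tests whether the values sent satisfy
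$$\sum_{e,e'<d}\mu_{00}(e,e')\,\zeta^e\zeta'^{\,e'}=\sum_{r<d}\Big\langle\sum_{e<d}\zeta^es(e+r),\ B\sum_{e'<d}\zeta'^{\,e'}s(e'+d-1-r)\Big\rangle .$$
With two convolutions per column, the right side takes time $\tilde O(Ld)$. An incorrect block passes with probability at most $2d/|\mathbb F|=2/d$.

**Stage 2: Extending One Side.** For $j=0,1,\dots,\ell$ in turn, the verifier obtains $\mu_{0j}(e,e')$ for all $e<d$ and $e'\le N_0$. The prover sends the table
$$A_j(e,z')=\sum_{x,x'}G(x,x')\,x^e\,\Lambda_{z'}(x'^{\,\beta^j})=\sum_{r<d}\big\langle s(e+r),\,Bs_{j,z'}(d-1-r)\big\rangle . \tag{10}$$
By (6), each $A_j(e,\cdot)$ is coherent, with moments $\mu_{0j}(e,\cdot)$.

The verifier checks coherence and checks the moments with $e'<d$. These are known from Stage 1 if $j=0$, and from (8) otherwise. It then applies Lemma 4 with $t=d/2$, treating each vector $A_j(\cdot,z')$ as one cell. The reference is the right side of (10), computed from the digest and the reference power sums of one bucket. This takes one convolution per column. Here $J=R$ and $W\lesssim LK$, so the check takes time $\lesssim L\sqrt K$.

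Suppose the deterministic checks pass but a new moment is wrong. By Lemma 8(a), applied to the error for the corresponding $e$, the table is wrong for at least $d$ values of $z'$. By (9), at least $d/2$ of these have untainted buckets. The verifier therefore rejects with probability at least $0.9$.

Exchanging the two sides, the verifier also obtains $\mu_{i0}(e,e')$ for all $i$, all $e\le N_0$, and all $e'<d$.

**Stage 3: Extending Both Sides.** Process all pairs $(i,j)\in\{0,\dots,\ell\}^2$ in order of increasing $i+j$. For each pair, the verifier obtains $\mu_{ij}$ on the triangle $e+e'\le N_{i+j}$. The prover sends the table
$$A_{ij}(z,z')=\sum_{x,x'}G(x,x')\,\Lambda_z(x^{\beta^i})\,\Lambda_{z'}(x'^{\,\beta^j})=\sum_{r<d}\big\langle s_{i,z}(r),\,Bs_{j,z'}(d-1-r)\big\rangle . \tag{11}$$
It has $R^2\lesssim K$ scalar entries. By (6), it is coherent with moments $\mu_{ij}$.

The moments in the triangle with $e<d$ are already known. For $i=0$ they come from Stage 2. For $i\ge1$ they come from (8), because
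$$\beta e+e'\le N_{i+j}+\beta d=N_{i+j-1}.$$
The same holds for the moments with $e'<d$. The verifier checks coherence and all these known moments.

It then applies Lemma 4 with $t=d^2/4$. The reference is the right side of (11), computed from two buckets. Here $J=R^2$ and $W=\tilde O(L(R^2d+RqK))\lesssim LK^{3/2}$. The check takes time $\lesssim K+L\sqrt K$.

Suppose the deterministic checks pass but a moment in the triangle is wrong. By Lemma 8(b), at least $d^2/2$ cells are wrong. By (9), at most $2R\cdot d/(8q^2)=d^2/4$ cells involve a tainted bucket. So at least $d^2/4$ cells differ from the reference, and the verifier rejects with probability at least $0.9$.

Since $N_{2\ell}\ge d$, the last triangle contains every moment in (7). The verifier has thus obtained $\Psi\bmod p$.

## Proof Preparation and Verification

We now assemble the proof system and prove Theorems 1 and 2.

**Verifying the Proof.** The proof contains the claimed outputs, one commitment, and the tables of the preceding section for each prime $p\le\log^3K$. Any fixed finite set of primes may be omitted. The verifier accepts if all checks pass and every residue obtained is zero. There are polylogarithmically many primes, so the total cost is $\lesssim Kb+L\sqrt K$.

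If the outputs are correct, the honest proof has $y'=y$ and $\Psi=0$. It is always accepted.

Suppose instead that an output is wrong. Either the commitment is rejected with probability at least $0.9$, or it determines a table $y'$ as above. In the latter case, the discussion of (3) and the bound on the entries of $y'$ give
$$0<\Psi\le2^{O(\log^2K)} .$$
Here we used $L\le K^C$. The product of our primes is $2^{\Omega(\log^3K)}$, so some prime $p$ does not divide $\Psi$. If the proof supplies the correct residue modulo $p$, it is rejected. If it supplies a wrong residue, it is rejected with probability at least $0.9$.

**Preparing the Proof.** All rows, sketches, local power sums, and Stage 2 tables can be computed in time $\lesssim KL$. The block in Stage 1 and each table in Stage 3 is a sum of $L$ matrix products, all of whose dimensions are $\lesssim\sqrt K$.

Fix a rational bilinear algorithm for matrix multiplication with exponent at most $\omega+1/c$, and omit the primes that divide its denominators. The products then take time $\lesssim LK^{\omega/2}$. Choosing $c$ large in terms of $\varepsilon$ completes the proof of Theorem 1.

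**Sequential Computations.** We use the classical device of checkpoints (Nepomnjaščiĭ 1970), as do Williams and Xi (2026). Let $T_0=\lceil T^{1/3}\rceil$ and $K=\lfloor T/T_0\rfloor$. The prover sends the configurations after $T_0,2T_0,\dots,KT_0$ steps.

Apply Theorem 1 to the circuit that performs $T_0$ steps, with each checkpoint as the claimed output on the preceding configuration. The verifier performs the remaining steps, fewer than $T_0$, itself. Here $b=O(S)$ and $L=O(T^{1/3}S)$, so
$$Kb+L\sqrt K=O(T^{2/3}S),\qquad LK^{\omega/2}=O(T^{(\omega+1)/3}S).$$
This proves Theorem 2.

## A Matching Lower Bound for Linear Proofs

This section defines linear proofs and proves Theorem 3.

**The Model.** The goal is to certify $\langle a,b\rangle$ for $a,b\in\mathbb F^N$. The verifier knows all of $a$, which only strengthens the lower bound. A *linear proof* has three parts.

1. A linear map $H:\mathbb F^N\to\mathbb F^P$. The verifier is given the correct *digest* $Hb$.
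2. A bilinear map $\pi:\mathbb F^N\times\mathbb F^N\to\mathbb F^M$, the honest proof, and a vector $u_0$ with $\langle u_0,\pi(a,b)\rangle=\langle a,b\rangle$.
3. A distribution on *tests* $(I,V)$, independent of $a$ and $b$. Here $I$ is a set of at most $Q$ coordinates and $V$ is a subspace of $\mathbb F^M$. For each $u\in V$, the value $\langle u,\pi(a,b)\rangle$ must be determined by $a$, $Hb$, and the entries of $b$ in $I$.

The verifier accepts a message if it agrees with $\pi(a,b)$ on all $u\in V$. Soundness requires that for every $\delta\in\mathbb F^M$ with $\langle u_0,\delta\rangle\ne0$, the subspace $V$ is not orthogonal to $\delta$ with probability at least $2/3$.

**The Upper Bound.** Arrange $a$ and $b$ as tables with about $N^{2/3}$ rows and $N^{1/3}$ columns. Run Stages 1–3 with $\langle a_x,b_{x'}\rangle$ in place of $\langle y'_x,By'_{x'}\rangle$, using the first $2d$ power sums as the digest. Include the first term of (7) as one more proof symbol, tested against the digest. All tables are bilinear, and all tests are linear with coefficients independent of the data. This gives $P,M,Q=O(N^{2/3+\varepsilon})$.

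**A Small Pool of Equations.** For the lower bound, call a coordinate $x$ *light* if $\Pr[x\in I]\le2Q/N$. At least $N/2$ coordinates are light, and $2Q/N\le1/6$.

Draw $16M$ independent tests $(I_i,V_i)$. From each, draw $u_i\in V_i$ as the sum of a uniform subset of a fixed basis.

Fix a light $x$, and follow the span of those $u_i$ drawn so far for which $x\notin I_i$. While $u_0$ is outside this span, there is a $\delta$ orthogonal to the span but not to $u_0$. With probability at least $1/2$, the next test avoids $x$ and its subspace is not orthogonal to $\delta$. In that event the next vector is not orthogonal to $\delta$ with probability at least $1/2$, and the span grows. Thus $u_0$ enters the span after at most $4M$ draws in expectation. By Markov's inequality, it does so within our $16M$ draws with probability at least $3/4$.

Also with probability at least $3/4$, the coordinate $x$ lies in at most $k=128MQ/N$ of the sets $I_i$. Call $x$ *good* if both events occur. Fix a pool for which at least $N/4$ coordinates are good.

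**Recovering Many Coordinates.** The form $\langle u_i,\pi(a,b)\rangle$ vanishes whenever $Hb=0$ and $b$ vanishes on $I_i$. Hence
$$\langle u_i,\pi(a,b)\rangle=\langle\lambda_i(a),b\rangle+\langle\eta_i(a),Hb\rangle$$
for linear maps $\lambda_i$ and $\eta_i$, where $\lambda_i(a)$ is supported on $I_i$ and $\eta_i(a)\in\mathbb F^P$.

Let $\mathcal W$ be the affine space of vectors $w$ with $\sum_iw_iu_i=u_0$, and write $\eta_w=\sum_iw_i\eta_i$. For every $w\in\mathcal W$,
$$a=\sum_iw_i\lambda_i(a)+H^\top\eta_w(a). \tag{12}$$
If $x$ is good, some $w\in\mathcal W$ vanishes on the at most $k$ indices $i$ with $x\in I_i$. For any such $w$, equation (12) gives $a_x=(H^\top\eta_w(a))_x$.

Fix $w^{(0)}\in\mathcal W$ and let $t=\lceil4k\rceil$. Obtain each of $w^{(1)},\dots,w^{(t)}$ by adding to $w^{(0)}$ the sum of an independent uniform subset of a basis for the direction space of $\mathcal W$.

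For a good $x$, project onto the indices $i$ with $x\in I_i$. Until the projected affine hull of the samples equals the projection of $\mathcal W$, each sample enlarges it with probability at least $1/2$. Its dimension is at most $k$, so equality holds after $t$ samples with probability at least $1/2$. Fix samples for which equality holds for at least $N/8$ good coordinates.

For each such $x$, some affine combination $w$ of the samples vanishes on all $i$ with $x\in I_i$. Thus $a_x$ is a linear function of $\eta_{w^{(0)}}(a),\dots,\eta_{w^{(t)}}(a)$. These $(t+1)P$ linear forms determine $N/8$ independent coordinates of $a$, so
$$N/8\le(t+1)P\le P\,(2+512\,MQ/N).$$
This completes the proof of Theorem 3.
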